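# Smoothed Analysis of Stepwise and Congregational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyse how long stepwise gradient descent continues to behave like its averaged gradient flow. For general smooth costs, the usual bounds require a stepsize exponentially small in the time horizon. We show that after an arbitrarily small random perturbation of the cost, a polynomially small stepsize suffices for the two to agree in distribution. This holds for every cost with three bounded derivatives, and is polynomial in the dimension. No convexity, nondegeneracy or transversality is assumed. The error in probability is relative, so exponentially small basins of attraction are covered. We deduce a PAC guarantee for a congregation of mutated descents: if the flow reaches a given cost from a fraction $\sigma$ of its starting points, then of the order of $1/\sigma$ members, sharing polynomially many inputs, do essentially as well. An example shows that without the perturbation no algorithm has such a guarantee.

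## 1 Introduction

Stepwise Gradient Descent (SGD) is usually understood through the gradient flow of the average cost. When there are many local minima, the flow decides which one is found. The difficulty of the problem is then measured by $\sigma$, the probability that a random initial estimate flows to a good minimum. Blackmore, Williamson, Mareels and Sethares [3] built Congregational Gradient Descent (CGD) on this picture. It runs many descents on one stream of inputs and keeps the fittest.

Their analysis shows that, as the stepsize $\mu$ tends to zero, a member succeeds with probability approaching $\sigma$. They left open the rate of this convergence, and pointed out that a rate would give PAC-like guarantees. Such a guarantee ought to be polynomial in the dimension $m$ and in the time $n$ taken by the flow.

The obstacle is that errors can be amplified by a factor exponential in $n$. This is a real effect: Section 6 gives costs on which the flow always succeeds, but every algorithm with access to noisy gradients needs exponentially many of them.

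This paper shows that such costs are fragile. Add to any cost a small random function, drawn once and then held fixed. Sampling and discretisation errors can then be absorbed by slightly moving the initial estimate and the added function, in a way that hardly changes their joint distribution. All the resulting bounds are polynomial.

### 1.1 Relationship to Existing Work

Classical averaging [2, 3] compares SGD with the flow from the same initial point, using Gronwall's inequality. For general smooth costs this reaches horizons of order $\log(1/\mu)$. Elkabetz and Cohen [8] sharpen the comparison for noiseless descent in terms of the curvature along the trajectory, and show that exponentially small steps can be necessary. Approximations uniform in time are available under local or global strong convexity [9, 11].

Other results rely on hyperbolicity or on injected noise. Orvieto and Lucchi [13] apply shadowing to optimisation under contraction or hyperbolicity conditions. Dang and Rivière [7] treat the small noise limit for a fixed Morse–Smale flow. When Gaussian noise is injected at every step, Girsanov's theorem compares the algorithm with a Langevin diffusion at polynomial cost [15]. That argument needs fresh randomness in the reference process at every instant. Our reference process is a deterministic flow on a fixed landscape, and it may linger in one place. We know of no earlier comparison with the flow that is polynomial for general costs.

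The random perturbation follows the smoothed analysis of Spielman and Teng [17]. The finite dimensional space of perturbations is a probe in the sense of Hunt, Sauer and Yorke [10], built from the random features of Rahimi and Recht [16].

Several parts of the proof have precedents. Finite time shadowing through a right inverse of the linearised orbit equations appears in Chow and Palmer [6]. We use the least squares correction of Wang, Hu and Blonigan [18], integrated as in Moser's deformation method [12]. Shadowing alone does not suffice, since shadowing trajectories can have the wrong statistics [5], so we also control the Jacobian. Our key estimate, Lemma A.2, is a quantitative version of the adjoint argument for generic transversality (see [4]). Its first step is an identity familiar from supersymmetric quantum mechanics [19].

### 1.2 What this Paper Shows

Theorem 2.3 is an averaging theorem valid for polynomial horizons. For most input sequences, it gives a nearly volume preserving correspondence between trajectories of the flow and trajectories of ordinary SGD. The reason it needs no condition on the landscape is as follows. Where a gradient trajectory moves slowly, the Hessian is nearly constant, and errors can be absorbed by adjusting the trajectory. Where it moves quickly, it never comes back, and errors can be absorbed by adjusting the cost.

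That theorem concerns probabilities averaged over the perturbation. Theorem 5.1 gives a PAC guarantee for the individual perturbed cost, in terms of its own $\sigma$, for a congregation whose members are slightly mutated. The number of inputs depends on $\sigma$ only logarithmically. Theorem 6.1 shows that the perturbation cannot be dispensed with.

Throughout, $\sigma$ refers to success within a stated horizon $n$. The polynomials have high degree, and the results are not a practical rule for choosing $\mu$.

## 2 Notation and Dynamical Systems Theory

We write $\|\cdot\|$ for Euclidean norms and the associated operator norms, and $B(0,R)$ for a closed ball. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. The dimension $m$ and horizon $n$ are positive integers.

**Assumptions:**

**A1** *The inputs $x_0,x_1,\dots$ are independent and identically distributed.*

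**A2** *The instantaneous cost $\phi(a,x)$ is measurable in $x$ and three times continuously differentiable in $a\in\mathbb R^m$, with $\|D_a^k\phi(a,x)\|\le1$ for $k=0,1,2,3$.*

Other bounds reduce to these on rescaling the cost and time. The average cost is $J(a)=E\phi(a,x_0)$.

Put $r=c_1n^{-5}$, where the absolute constant $c_1\in(0,1)$ is fixed in Lemma A.2. For $w_1,\dots,w_M\in\mathbb R^m$, define
$$
Q(z)=(I-zz^\top)e^{-\|z\|^2/2},\qquad \hat Q(z)=\frac1M\sum_{i=1}^Mw_iw_i^\top\cos(w_i^\top z).
$$

**Definition 2.1** *The frequencies $w_1,\dots,w_M$ are* admissible *if*
$$
\frac1M\sum_i\|w_i\|^6\le64m^3,\qquad \sup_{\|z\|\le2n/r}\|\hat Q(z)-Q(z)\|\le\frac r{4n^2}.\tag{2.1}
$$

Appendix B shows that $M=\lceil Cm^3n^{14}\log(2mn)\rceil$ standard Gaussian vectors are admissible with probability at least $1/2$. Fix an admissible family of this size and put $p=2M$. The family does not depend on the cost.

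**Definition 2.2** *Let $\beta=(r/(2\sqrt m))^3$, and define $\Psi:\mathbb R^m\to\mathbb R^p$ by*
$$
\Psi(a)=\frac\beta{\sqrt M}\Big(\cos(w_i^\top a/r),\ \sin(w_i^\top a/r)\Big)_{i=1}^M.
$$
*For $\theta\in\mathbb R^p$, the* perturbed costs *are $\phi_\theta=\phi+\theta^\top\Psi$ and $J_\theta=J+\theta^\top\Psi$.*

Differentiating and using (2.1) gives, for $0\le k\le3$,
$$
\|D^k\Psi\|\le\beta(2\sqrt m/r)^k\le1,\qquad D\Psi(b)^\top D\Psi(a)=(\beta/r)^2\,\hat Q\big((a-b)/r\big).\tag{2.2}
$$
Thus the perturbation and its first three derivatives are everywhere at most $\|\theta\|$.

For $q=(a_0,\theta)$, let $a_k(q)$ and $\Phi_t(q)$ be the solutions, starting from $a_0$, of
$$
a_{k+1}=a_k-\mu\nabla\phi_\theta(a_k,x_k),\qquad\dot a=-\nabla J_\theta(a)\tag{2.3}
$$
respectively. For $R\ge1$, put $\Omega=B(0,R)\times B(0,1)\subset\mathbb R^{m}\times\mathbb R^p$.

**Theorem 2.3** *With Assumptions A1 and A2, let $\varepsilon,\delta\in(0,1)$, and let $1/\mu$ be an integer satisfying*
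$$
1/\mu\ \ge\ (2mn)^C\,\varepsilon^{-2}\log\frac{2R}{\varepsilon\delta}.\tag{2.4}
$$
*With probability at least $1-\delta$ over the inputs, there is an injective $C^1$ map $h:\Omega\to\mathbb R^{m+p}$ such that, for every $q\in\Omega$,*

1. $\|h(q)-q\|\le\varepsilon$;
2. $e^{-\varepsilon}\le\det Dh(q)\le e^{\varepsilon}$;
3. $\|a_k(h(q))-\Phi_{k\mu}(q)\|\le\varepsilon$ *for all $0\le k\le n/\mu$.*

The proof is in Appendix A. It gives $m^{15}n^{112}$, up to logarithms, for the first factor in (2.4).

For a closed set $S$ of sequences indexed by $0\le k\le n/\mu$, let $S^\varepsilon$ be its closed $\varepsilon$-neighbourhood in the uniform norm. Let $\Omega^-=B(0,R-\varepsilon)\times B(0,1-\varepsilon)$.

**Corollary 2.4** *Let $q$ be random, with a density whose logarithm is $\lambda$-Lipschitz on $B(0,R+1)\times B(0,2)$. Fix inputs for which the conclusion of Theorem 2.3 holds. Then, for every such $S$,*
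$$
Pr\{(a_k(q))_k\in S^\varepsilon\}\ge e^{-(1+\lambda)\varepsilon}\,Pr\{(\Phi_{k\mu}(q))_k\in S,\ q\in\Omega\},
$$
$$
Pr\{(\Phi_{k\mu}(q))_k\in S^\varepsilon\}\ge e^{-(1+\lambda)\varepsilon}\,Pr\{(a_k(q))_k\in S,\ q\in\Omega^-\}.
$$

**Proof** By results 1 and 2 and change of variables, the probabilities of a Borel set $E\subset\Omega$ and of $h(E)$ agree to within a factor $e^{(1+\lambda)\varepsilon}$. Result 3 then gives the first inequality. It gives the second provided $\Omega^-\subset h(\Omega)$. For $q'\in\Omega^-$, the map $q\mapsto q'+q-h(q)$ sends $\Omega$ into itself, so Brouwer's theorem supplies a solution of $h(q)=q'$. ∎

For a Gaussian $\theta$ of typical norm $\tau$, the contribution to $\lambda$ is $2p/\tau^2$. A small perturbation therefore costs only a power of $1/\tau$ in the stepsize.

## 3 The Congregational Algorithm with Mutation

The learner is presented with the instantaneous costs $\phi_\theta(\cdot,x_k)$. It knows $\Psi$, but does not know $\theta$ or $\phi$. As in [3], all members are updated from the same inputs. In addition, each member carries a fixed random *mutation* $\vartheta^i\in\mathbb R^p$, which slightly alters the cost that it descends. We use one epoch, followed by a test on fresh inputs.

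**The Mutated CGD Algorithm**

*Choose the stepsize $\mu$, mutation size $\nu$, test length $K'$ and congregation size $N$. Put $K=n/\mu$.*

1. For $i=1,\dots,N$, independently draw $a^i_0$ from a density $\rho$ and $\vartheta^i$ from $\mathcal N(0,\nu^2I)$.
2. For $k=0,\dots,K-1$ and each $i$, set
$$
a^i_{k+1}:=a^i_k-\mu\big(\nabla\phi_\theta(a^i_k,x_k)+D\Psi(a^i_k)^\top\vartheta^i\big).
$$
3. Output the estimate $\hat a\in\{a^1_K,\dots,a^N_K\}$ which minimises $\sum_{k=K}^{K+K'-1}\phi_\theta(\cdot,x_k)$.

Member $i$ thus performs the recursion (2.3) with $q=(a_0^i,\theta+\vartheta^i)$.

To specify the task, fix a Borel set $A\subset B(0,R)$ of initial estimates and a 1-Lipschitz target level $\Lambda(\theta)$. Examples are a constant, or $\inf J_\theta$ plus a tolerance. The success probability of the flow is
$$
\sigma(\theta)=Pr\{a_0\in A\text{ and }J_\theta(\Phi_n(a_0,\theta))\le\Lambda(\theta)\},\qquad a_0\sim\rho.\tag{3.1}
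$$

## 4 Analysis for a Simpler Case

Suppose for the moment that every member follows the exact flow of its own mutated cost. Counting only mutations of norm at most $\varepsilon$, a member succeeds on that cost with probability
$$
\bar\sigma(\theta)=E_\vartheta\big[\sigma(\theta+\vartheta)\,\mathbf 1\{\|\vartheta\|\le\varepsilon\}\big].\tag{4.1}
$$
The function $\sigma$ may oscillate on an exponentially fine scale, so continuity gives no useful comparison between $\bar\sigma$ and $\sigma$. However, a random cost is unlikely to be easier than nearly all of its neighbours.

**Lemma 4.1** *Let $\varepsilon,\delta\in(0,1/2]$, $0<\tau\le\sqrt\delta/4$ and*
$$
\theta\sim\mathcal N(0,\tau^2I/p),\qquad\nu=\frac{\varepsilon\delta^2\tau}{100p}.\tag{4.2}
$$
*With probability at least $1-\delta/2$, both $\|\theta\|\le1/2$ and $\bar\sigma(\theta)\ge\delta\sigma(\theta)/25$.*

**Proof**

*Step 1.* Define $\varrho\in(0,1)$ by $(1-\varrho^2)\tau^2/p=\nu^2$. Let $Y_0,Y_1,Y_2$ be independent with the law of $\theta$, and realise
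$$
\theta=\sqrt\varrho\,Y_0+\sqrt{1-\varrho}\,Y_1,\qquad\tilde\theta=\sqrt\varrho\,Y_0+\sqrt{1-\varrho}\,Y_2.
$$
Given $Y_0$, these are independent and identically distributed. Hence the upper tail probability
$$
u=Pr\{\sigma(\tilde\theta)\ge\sigma(\theta)\mid Y_0,\theta\}
$$
satisfies $Pr\{u\le\delta/8\}\le\delta/8$. By Markov's inequality, $Pr\{u>\delta/8\mid\theta\}\ge1/2$ outside a set of $\theta$ of probability at most $\delta/4$. Outside that set,
$$
Pr\{\sigma(\tilde\theta)\ge\sigma(\theta)\mid\theta\}\ge\delta/16.
$$

*Step 2.* Outside another set of probability at most $\delta/4$, we have $\|\theta\|\le2\tau/\sqrt\delta\le1/2$. Given $\theta$, the law of $\tilde\theta$ is $\mathcal N(\varrho\theta,\nu^2I)$. Its total variation distance from the law of $\theta+\vartheta$ is at most
$$
\frac{(1-\varrho)\|\theta\|}{\nu}\le\frac{2p\nu}{\tau\sqrt\delta}\le\frac\delta{50}.
$$

*Step 3.* Finally, $Pr\{\|\vartheta\|>\varepsilon\}\le p\nu^2/\varepsilon^2\le\delta/1000$. For the remaining $\theta$, a mutation therefore satisfies both $\|\vartheta\|\le\varepsilon$ and $\sigma(\theta+\vartheta)\ge\sigma(\theta)$ with probability at least $\delta(\frac1{16}-\frac1{50}-\frac1{1000})\ge\delta/25$. ∎

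## 5 Convergence Analysis

We now return to the online algorithm.

**Assumptions:**

**C1** *For some $\lambda\ge1$, $\rho(b)\ge e^{-\lambda\|b-a\|}\rho(a)$ whenever $a\in A$ and $\|b-a\|\le1/\lambda$.*

**C2** *The quantities $\varepsilon,\delta,\tau,\nu$ and the random vector $\theta$ are as in Lemma 4.1, and $\theta$ is independent of the inputs and of the algorithm's draws.*

Assumption C1 covers Gaussian initialisation. It also covers the uniform distribution on any set containing the $1/\lambda$-neighbourhood of $A$.

**Theorem 5.1** *Consider the Mutated CGD algorithm with Assumptions A1, A2, C1 and C2. Choose*
$$
\frac1\mu=\Big\lceil\Big(\frac{2mn\lambda}{\varepsilon\delta\tau}\Big)^{C}\log(2R)\Big\rceil,\qquad K'=\Big\lceil\frac2{\varepsilon^2}\log\frac{12N}\delta\Big\rceil.
$$
*Then, with probability at least $1-\delta$,*
$$
N\sigma(\theta)\ge\frac{50}\delta\log\frac6\delta\quad\Longrightarrow\quad J_\theta(\hat a)\le\Lambda(\theta)+6\varepsilon.\tag{5.1}
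$$

The stepsize does not depend on $\sigma$ or $N$. The number of inputs is polynomial in $m$, $n$, $\lambda$, $1/\varepsilon$, $1/\delta$, $1/\tau$, $\log R$ and $\log N$. The number of gradient evaluations is $N$ times such a polynomial.

**Proof**

*Step 1.* Condition on a value of $\theta$ satisfying Lemma 4.1 and the left side of (5.1). Let $E$ be the set of $q=(a,\theta')$ with
$$
a\in A,\qquad\|\theta'-\theta\|\le\varepsilon,\qquad J_{\theta'}(\Phi_n(q))\le\Lambda(\theta').
$$
Then $E\subset\Omega$. Let $\pi$ be the density of $(a^i_0,\theta+\vartheta^i)$. By (4.1), $\int_E\pi=\bar\sigma(\theta)$.

*Step 2.* Apply Theorem 2.3 with failure probability $\delta/6$ and accuracy
$$
\varepsilon_1=\min\{\varepsilon,\ (2+2\lambda+4/\nu^2)^{-1}\}.
$$
Our choice of $\mu$ permits this. For $q\in E$, Assumption C1 and the form of the Gaussian density give $\pi(h(q))\ge e^{-(\lambda+2/\nu^2)\varepsilon_1}\pi(q)$. Including the Jacobian,
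$$
\int_{h(E)}\pi\ \ge\ e^{-1/2}\,\bar\sigma(\theta)\ \ge\ \frac{\delta\sigma(\theta)}{50}.\tag{5.2}
$$
Given the inputs, the members are independent. The probability that none starts in $h(E)$ is thus at most $e^{-N\delta\sigma(\theta)/50}\le\delta/6$.

*Step 3.* Suppose member $i$ starts at $h(q)$, where $q=(a,\theta')\in E$. It finishes within $\varepsilon$ of $b=\Phi_n(q)$. Since $J_\theta$ is 2-Lipschitz and $|J_\theta-J_{\theta'}|\le\varepsilon$,
$$
J_\theta(a^i_K)\le J_{\theta'}(b)+3\varepsilon\le\Lambda(\theta')+3\varepsilon\le\Lambda(\theta)+4\varepsilon.
$$

*Step 4.* By Hoeffding's inequality, all $N$ test averages are within $\varepsilon$ of their means, except with probability $2Ne^{-K'\varepsilon^2/2}\le\delta/6$. Selection then loses at most $2\varepsilon$. The failure probabilities sum to at most $\delta/2+3\delta/6=\delta$. ∎

The randomness of $\theta$ was used only through Lemma 4.1. For any fixed cost (take $\theta=0$), the same proof gives the conclusion of (5.1) with probability at least $1-\delta$ whenever $N\bar\sigma(0)\ge2\log(6/\delta)$.

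## 6 Time to Convergence in the Worst Case

In this section there is no perturbation. A *query* chooses a point $a$ and an index $k$, and returns the value and all derivatives of $\phi(\cdot,x_k)$ at $a$. Algorithms may be randomised and adaptive, and may reuse inputs.

**Theorem 6.1** *For all sufficiently large $m$ there are a horizon $n\le Cm^2$, a level $\Lambda$ and a random cost satisfying A1 and A2, such that:*

1. *for every realisation, the flow from every point of $B(0,1/4)$ reaches cost at most $\Lambda$ by time $n$;*
2. *any algorithm making $K$ queries outputs a point of cost less than $\Lambda+c/m$ with probability at most $(K+1)e^{-m/4}$.*

The flow will contract to an exponentially small scale, pick up a tiny bias, and then amplify it.

**Proof**

*Step 1.* Write $a=(z,y)\in\mathbb R\times\mathbb R^{m-1}$, $T=2m+2$ and $b=e^{-m}$. Choose smooth monotone functions, with their first three derivatives bounded by absolute constants, as follows:

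- $Z(z)=z$ on $[-1,T]$, and $|Z|\le T+1$;
- $\chi(z)=1$ for $z\le T-1$, and $\chi(z)=-1$ for $z\ge T$;
- $u(t)=t^2/2$ on $[0,1]$, $u$ is constant on $[1.1,\infty)$, and $u\le1$;
- $\omega=1$ on $[0,2]$, and $\omega=0$ on $[3,\infty)$;
- $P=10$ on $[0,1/4]$, and $P=0$ on $[1/2,\infty)$.

The cost is determined by a uniformly random unit vector $w\in\mathbb R^{m-1}$. Inputs are uniform on the unit ball of $\mathbb R^{m-1}$, and
$$
\tilde\phi(a,x)=-Z(z)+\chi(z)u(\|y\|)-(bw+x)^\top y\,\omega(\|y\|)-P(\|y-w\|).
$$
Then $\phi=\tilde\phi/S$ satisfies A2 for $S=Cm$. We study the flow of $\tilde J=E_x\tilde\phi$ up to time $t_*=3m+7$, and take $n=\lceil St_*\rceil$ and $\Lambda=-(T+9)/S$.

*Step 2.* The first coordinate satisfies $\dot z=Z'(z)-\chi'(z)u(\|y\|)\ge0$. Hence $\chi=1$ for $t\le2m$, while $z\ge T$ and $\chi=-1$ for $t\ge2m+3$. As long as $\|y\|\le2$,
$$
\dot y=-\chi k_1y+bw-k_2(y-w),
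$$
where $k_1=u'(\|y\|)/\|y\|\ge0$ and $k_2=-P'(\|y-w\|)/\|y-w\|\ge0$. When $\|y\|\ge1.1$, its rate of increase is at most $b$. Thus $\|y\|\le1.2$ up to time $t_*$.

We can write $y=\alpha y(0)+\gamma w$, where $\alpha(0)=1$, $\gamma(0)=0$ and
$$
\dot\alpha=-(\chi k_1+k_2)\alpha,\qquad\dot\gamma=-(\chi k_1+k_2)\gamma+b+k_2.
$$
The ratio $\gamma/\alpha$ is nondecreasing. On $[0,2m]$ we have $\dot y=-y+bw$ and $\|y\|\le1/4$, so $\alpha(2m)=e^{-2m}$ and $\gamma(2m)\ge b/2$. From then on, $\|y-\gamma w\|\le\gamma/100$.

Whenever $\gamma\le0.9$, it follows that $k_1=1$ and $\dot\gamma\ge-\chi\gamma$. Consequently $\gamma(2m+3)\ge e^{-m-4}$, and then $\gamma(t_*)\ge0.9$. Also $\gamma\le1.2/0.99$, so $\|y(t_*)-w\|\le1/4$. Hence $\tilde J\le-T-9$ at time $t_*$ and thereafter, which proves result 1.

*Step 3.* If $\|y-w\|>1/2$ then $\tilde J\ge-T-3$. An output of cost less than $\Lambda+6/S$ must therefore have $\|y-w\|\le1/2$.

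Consider a reference run of the algorithm, in which $b$ and $P$ are replaced by zero. Its queries and output are independent of $w$. For fixed $y$, the condition $\|y-w\|\le1/2$ forces $w^\top y/\|y\|\ge\sqrt3/2$. This has probability at most $e^{-3(m-1)/8}$, because a cap $\{w:w^\top e\ge t\}$ of the unit sphere in $\mathbb R^k$ has measure at most $e^{-kt^2/2}$ [1, Lemma 2.2].

The laws of $bw+x$ and $x$ are within $mb$ in total variation. Couple them whenever an input is first used. The real and reference runs then agree unless one of at most $K$ couplings fails, or a reference query has $\|y-w\|\le1/2$. The probability of success is at most
$$
Kme^{-m}+(K+1)e^{-3(m-1)/8}\le(K+1)e^{-m/4}.\qquad∎
$$

## 7 Conclusions

We have shown that the success probability of gradient flow gives a polynomial PAC guarantee in the smoothed sense, and that it gives none in the worst case. The positive result asks nothing of the landscape beyond bounded derivatives.

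Three questions remain. Our perturbation has frequencies which grow polynomially with the horizon, and we do not know whether a simpler one, such as a random linear term, would do. We also do not know whether mutation can be omitted from Theorem 5.1 when the gradient noise is nondegenerate. Finally, a smoothed polynomial bound on the time taken by the flow to settle at a minimum would remove the horizon from the statement.

## A Averaging Theory

We establish four lemmas and then prove Theorem 2.3. In the first three, $\|\theta\|\le1$ and $a(t)$, $t\in\mathbb R$, is any solution of $\dot a=-\nabla J_\theta(a)$. Put $H(t)=\nabla^2J_\theta(a(t))$. By A2 and (2.2),
$$
\|\dot a\|\le2,\qquad\|H\|\le2,\qquad\|\dot H\|\le2\|\dot a\|,\qquad\ddot a=-H\dot a.\tag{A.1}
$$

**Lemma A.1** *Let $v=\|\dot a(t_0)\|$ and $y(t)=a(t)-a(t_0)$. Then*
$$
\|y(t)\|\ge cv\min\{|t-t_0|,1\}\quad\text{for all }t,
$$
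$$
\|y(t)-(t-t_0)\dot a(t_0)\|\le Cv(t-t_0)^2\quad\text{for }|t-t_0|\le1.
$$

**Proof** By (A.1), $e^{-2}v\le\|\dot a(t)\|\le e^2v$ for $|t-t_0|\le1$. Taylor's theorem gives the second claim. Since the cost decreases at rate $\|\dot a\|^2$,
$$
e^{-4}v^2\min\{|t-t_0|,1\}\le|J_\theta(a(t))-J_\theta(a(t_0))|\le v\|y(t)\|+\|y(t)\|^2.
$$
Either $\|y(t)\|\ge v$, or the right side is at most $2v\|y(t)\|$. The first claim follows in both cases. ∎

Write $\|\cdot\|_2$ for the norm of $L^2([0,n];\mathbb R^m)$, and put $\kappa_0=8n^{3/2}/\beta$.

**Lemma A.2** *If $c_1$ is sufficiently small, then every absolutely continuous $\psi:[0,n]\to\mathbb R^m$ with $\dot\psi\in L^2$ and $\psi(0)=\psi(n)=0$ satisfies*
$$
\|\psi\|_2\le\kappa_0\max\Big\{\|H\psi-\dot\psi\|_2,\ \Big\|\int_0^nD\Psi(a(t))\psi(t)\,dt\Big\|\Big\}.\tag{A.2}
$$

**Proof** Normalise $\|\psi\|_2=1$ and put $f=H\psi-\dot\psi$. Since $\kappa_0\ge4n^4$, we may assume $\|f\|_2\le1/(4n^4)$. Then $\|\dot\psi\|_2\le3$. Extending $\psi$ by zero to $\mathbb R$, we have
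$$
\|\psi(t)\|^2\le6,\qquad\|\psi(t)-\psi(t')\|\le3|t-t'|^{1/2}.\tag{A.3}
$$

*Step 1: there is a time at which neither $\psi$ nor the speed is small.* As $H$ is symmetric, integration by parts gives
$$
\|f\|_2^2=\|\dot\psi\|_2^2+\|H\psi\|_2^2+\int_0^n\psi^\top\dot H\psi\,dt.
$$
Wirtinger's inequality gives $\|\dot\psi\|_2^2\ge\pi^2/n^2$. With (A.1), it follows that
$$
\int_0^n\|\dot a\|\,\|\psi\|^2dt\ge4n^{-2}.
$$
Times with $\|\dot a\|<n^{-2}$ contribute at most $n^{-2}$ to this integral. Times with $\|\psi\|^2<n^{-3}$ contribute at most $2n^{-2}$. So there is $t_0\in(0,n)$ with
$$
v:=\|\dot a(t_0)\|\ge n^{-2},\qquad\|\psi(t_0)\|\ge n^{-3/2}.
$$

*Step 2: $\psi(t_0)$ has a component normal to the trajectory.* By (A.1), $\frac d{dt}(\psi^\top\dot a)=-f^\top\dot a$. Since $\psi(0)=0$, this gives $|\psi^\top\dot a|\le2\sqrt n\|f\|_2$. With $u=\dot a(t_0)/v$, we obtain $|u^\top\psi(t_0)|\le n^{-3/2}/2$. Hence
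$$
\|(I-uu^\top)\psi(t_0)\|\ge n^{-3/2}/2.\tag{A.4}
$$

*Step 3: the kernel $Q$ detects this component.* Put $\ell=r/v$, so that $r/2\le\ell\le c_1n^{-3}$. Let $z(s)=y(t_0+\ell s)/r$. By Lemma A.1,
$$
\|z(s)\|\ge c\min\{|s|,1/\ell\}\ \text{ for all }s,\qquad\|z(s)-su\|\le C\ell s^2\ \text{ for }|s|\le1/\ell.
$$
The function $Q$ is $C$-Lipschitz and satisfies $\|Q(z)\|\le Ce^{-\|z\|^2/4}$. Thus, for $|s|\le1/\ell$,
$$
\|Q(z(s))-Q(su)\|\le C\min\{\ell s^2,e^{-cs^2}\}\le C\sqrt\ell\,|s|e^{-cs^2/2}.
$$
For $|s|>1/\ell$, both matrices have norm at most $Ce^{-c/\ell^2}$. Moreover, $\psi(t_0+\ell s)$ is supported on an interval of length $n/\ell\le\ell^{-2}$. Using (A.3), we conclude that
$$
\begin{aligned}
\frac1\ell\int_0^nQ(y(t)/r)\psi(t)\,dt&=\int_{\mathbb R}Q(su)\psi(t_0+\ell s)\,ds+O(\sqrt\ell)\\
&=\sqrt{2\pi}\,(I-uu^\top)\psi(t_0)+O(\sqrt\ell).
\end{aligned}
$$
The implied constants are absolute and do not depend on $c_1$. Fix $c_1$ so that the final error is at most $n^{-3/2}/4$. By (A.4),
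$$
\Big\|\int_0^nQ(y(t)/r)\psi(t)\,dt\Big\|\ge\ell n^{-3/2}\ge rn^{-3/2}/2.
$$

*Step 4: so do the features.* On $[0,n]$ we have $\|y(t)\|\le2n$, and $\int\|\psi\|\,dt\le\sqrt n$. By (2.1), replacing $Q$ by $\hat Q$ changes the last integral by at most $rn^{-3/2}/4$. Hence (2.2) gives
$$
\Big\|D\Psi(a(t_0))^\top\int_0^nD\Psi(a(t))\psi(t)\,dt\Big\|\ge\Big(\frac\beta r\Big)^2\frac{rn^{-3/2}}4.
$$
Finally, $\|D\Psi(a(t_0))\|=(\beta/r)\|\hat Q(0)\|^{1/2}\le2\beta/r$. The integral in (A.2) therefore has norm at least $\beta n^{-3/2}/8=1/\kappa_0$. ∎

We now regard an entire trajectory as one point,
$$
z=(b_0,\dots,b_n,\theta)\in\mathbb R^d,\qquad d=m(n+1)+p.
$$
Define $G^0:\mathbb R^d\to\mathbb R^{mn}$ by $G_j^0(z)=b_{j+1}-\Phi_1(b_j,\theta)$ for $0\le j<n$. Its zeros are the flow trajectories sampled at integer times.

**Lemma A.3** *At every zero of $G^0$ with $\|\theta\|\le1$, the derivative $DG^0$ has a right inverse of norm at most $\kappa:=C\sqrt n\,\kappa_0\le Cm^{3/2}n^{17}$.*

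**Proof** Let $S(t,t')$ be the propagator of $\dot v=-Hv$. Given $e=(e_0,\dots,e_{n-1})$, put $g(t)=S(t,j+1)e_j$ on $[j,j+1)$. Then $\|g\|_2\le C\|e\|$.

By Lemma A.2, the linear functional
$$
\Big(H\psi-\dot\psi,\ \int_0^nD\Psi(a)\psi\,dt\Big)\longmapsto\int_0^ng^\top\psi\,dt
$$
is well defined on a subspace of $L^2\times\mathbb R^p$, and has norm at most $\kappa_0\|g\|_2$. By the Riesz theorem it is represented by a pair $(v,\vartheta)$ obeying the same bound. This says that
$$
\dot v=-Hv-D\Psi(a)^\top\vartheta+g
$$
weakly, so $v$ is absolutely continuous. Without $g$, this is the variational equation of the flow with respect to $(a_0,\theta)$. Variation of constants therefore gives
$$
v(j+1)=D\Phi_1(a(j),\theta)\,(v(j),\vartheta)+e_j.
$$
Thus $DG^0$ maps $(v(0),\dots,v(n),\vartheta)$ to $e$. Also,
$$
\sum_j\|v(j)\|^2\le C(\|v\|_2^2+\|\dot v\|_2^2)\le C(\|v\|_2^2+n\|\vartheta\|^2+\|g\|_2^2)\le Cn\kappa_0^2\|e\|^2.
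$$
Every $e$ therefore has a preimage of norm at most $\kappa\|e\|$. The least norm preimage is the required right inverse. ∎

For $0\le j<n$ and $0\le k\le1/\mu$, let $F_{j,k}(q)$ be the result of $k$ SGD steps from $q$, using the inputs from $x_{j/\mu}$ onwards. Put $\Omega^+=B(0,R+2n+1)\times B(0,2)$.

**Lemma A.4** *On $\mathbb R^m\times B(0,2)$, the first two derivatives of $F_{j,k}$ and of $\Phi_t$, $0\le t\le1$, are bounded by $C$. Let $\Delta\in(0,1)$ and*
$$
1/\mu\ge C\Delta^{-2}\Big((m+p)\log\frac{C(R+n)}\Delta+\log\frac n\delta\Big).
$$
*Then, with probability at least $1-\delta$, for all $j,k$ and all $q\in\Omega^+$,*
$$
\|F_{j,k}(q)-\Phi_{k\mu}(q)\|\le\Delta,\qquad\|DF_{j,k}(q)-D\Phi_{k\mu}(q)\|\le\Delta.\tag{A.5}
$$

**Proof** Regard $\theta$ as a constant part of the state. The field $g(q,x)=(\nabla\phi_\theta(a,x),0)$ and its first two derivatives in $q$ are bounded by $C$. The first claim follows from the chain rule and Gronwall's inequality over a unit of time.

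Fix $j$, $q$ and a tangent vector $w$ with $\|w\|\le1$. The state and its tangent vector evolve under the field
$$
Y((q,w),x)=-(g(q,x),\,Dg(q,x)w).
$$
This field is bounded by $C$ and is $C$-Lipschitz on the region $\|\theta\|\le2$, $\|w\|\le C$, which contains the solutions. Let $y_k$ be the stepwise solution and $y(t)$ the solution for the averaged field. The discrete Gronwall inequality gives
$$
\max_k\|y_k-y(k\mu)\|\le C\mu+C\max_k\Big\|\sum_{l<k}\zeta_l\Big\|,
$$
where $\zeta_l$ is $\mu Y(y(l\mu),x_{j/\mu+l})$ minus its mean.

For $K$ independent centred vectors of norm at most $b$ in a Hilbert space, some partial sum has norm at least $u$ with probability at most $2e^{-u^2/(2Kb^2)}$ [14, Theorem 3.5]. Here $K=1/\mu$ and $b=C\mu$. Hence the error exceeds $\Delta/2$ with probability at most $2e^{-c\Delta^2/\mu}$.

The error is $C$-Lipschitz in $(q,w)$. Take a $c\Delta$-net of these pairs, with at most $(C(R+n)/\Delta)^{2(m+p)}$ points. A union bound over the net and over $j$ gives (A.5). ∎

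**Outline of the proof of Theorem 2.3** We deform the equations of the flow into those of SGD, moving each solution by the least amount needed to keep it a solution. Lemma A.3 bounds the velocity and divergence of this motion in $\mathbb R^d$. The equations are triangular, so the change of volume in $\mathbb R^d$ equals the change of volume in the variables $q$. No bound on the sensitivity of a whole trajectory to its initial point is needed.

**Proof of Theorem 2.3**

*Step 1.* Put $\Delta=c_2\varepsilon/(dn\kappa^2)$, where $c_2$ is a small absolute constant. By (2.4) and Lemma A.4, (A.5) holds with probability at least $1-\delta$. Fix such inputs. For $\alpha\in[0,1]$, define
$$
\xi_j(z)=(F_{j,1/\mu}-\Phi_1)(b_j,\theta),\qquad G^\alpha=G^0-\alpha\xi,\qquad L=D_zG^\alpha.
$$
The zeros of $G^1$ are the SGD trajectories sampled every $1/\mu$ steps.

The derivative of $G^\alpha$ in $(b_1,\dots,b_n)$ is block triangular, with identity blocks on the diagonal. So $L$ is onto everywhere, and
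$$
V(z,\alpha)=L^+\xi,\qquad L^+=L^\top(LL^\top)^{-1},
$$
is a $C^1$ vector field. Along any solution of $dz/d\alpha=V$,
$$
\frac d{d\alpha}G^\alpha(z(\alpha))=LV-\xi=0.\tag{A.6}
$$

*Step 2.* Let $z^0$ be the sampled flow trajectory of some $q\in\Omega$, and put $\varrho=2\kappa\sqrt n\Delta$. If $\|z-z^0\|\le\varrho$, then every $(b_j,\theta)$ lies in $\Omega^+$. On this ball, Lemma A.4 gives
$$
\|\xi\|\le\sqrt n\Delta,\qquad\|D\xi\|\le\sqrt n\Delta,\qquad\|D_zL\|\le C\sqrt n.
$$
For small $c_2$ it follows that
$$
\|L-DG^0(z^0)\|\le\sqrt n\Delta+C\sqrt n\,\varrho\le1/(2\kappa).
$$
By Lemma A.3, the least singular value of $L^\top$ is then at least $1/(2\kappa)$. Hence $\|L^+\|\le2\kappa$ and $\|V\|\le\varrho$. The solution starting from $z^0$ therefore exists, and stays in the ball, for $0\le\alpha\le1$.

Denoting a directional derivative by a prime,
$$
(L^+)'=(I-L^+L)(L')^\top(LL^\top)^{-1}-L^+L'L^+.
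$$
Since $I-L^+L$ is an orthogonal projection, $\|(L^+)'\|\le8\kappa^2\|L'\|$. Consequently, on the ball,
$$
|\operatorname{div}V|\le d\,\|D_zV\|\le Cdn\kappa^2\Delta\le\varepsilon.\tag{A.7}
$$

*Step 3.* Let $Z$ be the map taking $z(0)$ to $z(1)$. It is injective and $C^1$ on an open set containing all the points $z^0$ of Step 2. By (A.7) and Liouville's formula,
$$
e^{-\varepsilon}\le\det DZ(z^0)\le e^\varepsilon.
$$

Order the coordinates of $z$ as $(b_0,\theta,b_1,\dots,b_n)$, and put $\Gamma_\alpha(z)=(b_0,\theta,G^\alpha(z))$. By triangularity, $\Gamma_\alpha$ is a diffeomorphism of $\mathbb R^d$ with Jacobian determinant one. By (A.6),
$$
\Gamma_1\circ Z\circ\Gamma_0^{-1}(q,e)=(\tilde h(q,e),e)
$$
for some $C^1$ map $\tilde h$. Define $h(q)=\tilde h(q,0)$. Then $h$ is injective, and taking determinants gives $\det Dh(q)=\det DZ(z^0)$. This proves result 2.

*Step 4.* The point $Z(z^0)$ is a zero of $G^1$, so it is the sampled SGD trajectory of $h(q)$. It lies within $\varrho\le\varepsilon$ of $z^0$, which proves result 1. Within each unit of time, (A.5) and the bound on $D\Phi_t$ give
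$$
\|a_k(h(q))-\Phi_{k\mu}(q)\|\le\Delta+C\varrho\le\varepsilon.
$$
This proves result 3. ∎

## B Technical Appendix

We verify that admissible frequencies exist, using the argument of [16]. Let $w_1,\dots,w_M$ be independent standard Gaussian vectors. Since $E\|w_i\|^6=m(m+2)(m+4)\le15m^3$, the first condition in (2.1) fails with probability less than $1/4$. When it holds, $\hat Q$ is $8m^{3/2}$-Lipschitz.

Differentiating $E\cos(w_i^\top z)=e^{-\|z\|^2/2}$ twice shows that $E\hat Q(z)=Q(z)$. Put $\zeta=r/(4n^2)$. Each entry of $w_iw_i^\top\cos(w_i^\top z)$ is subexponential with an absolute constant. Bernstein's inequality, applied entry by entry, gives
$$
Pr\{\|\hat Q(z)-Q(z)\|>\zeta/2\}\le2m^2e^{-cM\zeta^2/m^2}.
$$
The ball $\|z\|\le2n/r$ has a $c\zeta m^{-3/2}$-net with at most $(2mn)^{Cm}$ points. If $M\ge Cm^3\zeta^{-2}\log(2mn)$, the error is at most $\zeta/2$ throughout this net with probability at least $3/4$. The Lipschitz bounds then give the second condition in (2.1). Since $\zeta^{-2}\le Cn^{14}$, the value of $M$ stated in Section 2 suffices.
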